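\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtcolorbox{keybox}{colback=blue!4,colframe=blue!35,boxrule=0.6pt,arc=2pt,top=2pt,bottom=2pt}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\res}{\mathbf{r}}
\newcommand{\drift}{\boldsymbol{\Delta}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ddu}{\frac{\diff}{\diff u}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}

\title{A Short Proof of the Drift Scaling Law \\ for Closed-Form Couplings}
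\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability flow of a finite dataset is explicit, so it can pair data with noise without any training. H\"oppe et al.\ showed that it pairs each data point with the noise injected at the start of the integration, shifted by a drift. Their central claim is that, for $N$ points in dimension $d$, this drift holds a share $O(\frac{\log N}{d})$ of the endpoint energy. They derive it from a cutoff bound, a heuristic estimate of the collapse time and a measurement of the tracking error. We give a half-page proof that needs none of the three. The log-density plus the trace of the Jacobian is monotone along the rescaled flow, and one Gaussian integration by parts turns this into the bound $2\log N$ on the drift energy. The bound holds for every dataset, data point, schedule and starting time. We also show that the constant $2$ is optimal, and that the order $\log N$ is attained whenever the data are well separated.
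\end{abstract}

\section{Introduction}

Flow Matching trains a velocity field on pairs of noise and data \citep{lipman}. The number of steps needed for sampling depends on how these pairs are formed, and rectified flows form them by running a previously trained model \citep{liu}. For a finite dataset, the field that this model approximates has an explicit formula, which makes it a tempting free substitute.

\citet{hoeppe} found that the substitute works poorly, and explained why. If the explicit flow is started from a data point perturbed by a small multiple of a Gaussian vector $\z$, it ends at $\x_1=\z+\drift$. Only the drift $\drift$ knows about the data point. Their main theoretical conclusion is the scaling law
\begin{equation}
\label{eq:law}
\frac{\E\|\drift\|^2}{\E\|\x_1\|^2}=O\Big(\frac{\log N}{d}\Big).
\end{equation}
They pass from the decomposition to \eqref{eq:law} in three stages. They cut the trajectory at a time $\tau$ and bound the drift by a tracking error plus a signal-to-noise term. They choose $\tau$ by an extreme-value estimate, assuming that pairwise distances concentrate. They then discard the tracking error, which is small in their experiments. The first stage is proved, the second is heuristic and the third is empirical. We know of no other derivation of \eqref{eq:law}.

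All three stages serve to locate the moment at which a trajectory forgets its data point. Is it necessary to locate it? We show that it is enough to compare the two ends of the trajectory. The term $\log N$ then appears because a uniform mixture of $N$ densities is at least $\frac1N$ times each of them.

This note establishes three things.
\begin{itemize}
\item \textbf{One monotone quantity gives the scaling law} (Section~\ref{sec:bound}). We prove $\E\|\drift\|^2\le 2\log N$ by computing two derivatives and integrating by parts once. This yields \eqref{eq:law} with no assumption on the data.
\item \textbf{The cutoff can be bypassed} (Section~\ref{sec:cutoff}). Our proof does not use the cutoff bound of \citet{hoeppe}. We recover that bound separately in a few lines.
\item \textbf{The bound cannot be improved} (Section~\ref{sec:sharp}). Separated datasets have drift energy of order $\log N$, and orthonormal ones attain the constant $2$ asymptotically.
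\end{itemize}

\section{Related Work}

\paragraph{Empirical flows and their drift.} The endpoint decomposition, the cutoff bound and the law \eqref{eq:law} are due to \citet[Propositions~5.1 and~5.2, Section~5.2]{hoeppe}. Their cutoff is placed at the collapse transition of \citet{biroli}, where the ratio $\frac{\log N}{d}$ already appears. \citet{pierret} study the cells into which the same flow divides the prior. Our argument uses no information about either the transition or the cells.

\paragraph{Transport inequalities and heat-flow maps.} The conditional law of $\x_1$ given the data point has density at most $N$ with respect to the Gaussian. The inequality of \citet{talagrand} therefore provides \emph{some} coupling of these two laws with quadratic cost at most $2\log N$. This does not bound the drift, because the flow selects its own coupling, and such flows are in general not optimal \citep{tanana}. We borrow instead the pattern of the proofs of \citet{talagrand} and \citet{cordero}: change variables, compare a log-determinant with a trace, and integrate by parts. There the comparison holds because the map is monotone or the gradient of a convex function. Here it holds because the flow contracts at every instant. The contraction argument goes back to \citet{kim}, and the form we need underlies Theorem~3 of \citet{mikulincer}. The closest entropy bound we know is that of \citet[Theorem~3.3]{chewi}, who extend \citet{otto} to control the distance between two noise-to-data flow maps. Their constant involves a Lipschitz bound, which for Gaussian mixtures can be exponential in the squared diameter of the centres \citep{mikulincer}. None of these results is assumed below.

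\section{Background}

Fix points $\x_0^1,\dots,\x_0^N\in\R^d$, with empirical distribution $\hat p_0$, mean $\bar\x$ and total variance $V=\frac1N\sum_j\|\x_0^j-\bar\x\|^2$. Fix $\epsilon\in(0,1)$ and continuously differentiable schedules $\alpha_t$ and $\sigma_t>0$ on $[\epsilon,1]$, with $\alpha_1=0$ and $\sigma_1=1$. Put
\[
u_t:=\frac{\alpha_t}{\sigma_t},\qquad U:=u_\epsilon,\qquad \gamma_t:=\dot\alpha_t-\alpha_t\frac{\dot\sigma_t}{\sigma_t}=\sigma_t\dot u_t .
\]
The closed-form coupling pairs $\x_0$ with the endpoint $\x_1$ of the probability-flow ODE
\begin{equation}
\label{eq:pf}
\dot\x_t=\frac{\dot\sigma_t}{\sigma_t}\,\x_t+\gamma_t\,m_t(\x_t),\qquad \x_\epsilon=\alpha_\epsilon\x_0+\lambda\sigma_\epsilon\z .
\end{equation}
Here $m_t(\x)$ is the average of the points $\x_0^j$ with weights proportional to $\Normal(\x\mid\alpha_t\x_0^j,\sigma_t^2\I)$, and $\lambda$ sets the amount of injected noise. By the \emph{standard initialisation} we mean $\lambda=1$ with independent $\x_0\sim\hat p_0$ and $\z\sim\Normal(\0,\I)$. Negating $\alpha$, $\x_0$ and the dataset leaves \eqref{eq:pf} unchanged, so we may assume $U\ge0$. We write $\|\cdot\|_{L^2}=(\E\|\cdot\|^2)^{1/2}$, and logarithms are natural.

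\section{A change of clock: the flow moves with the posterior mean}

We divide the state by $\sigma_t$ and use $u$ as time, a substitution familiar from diffusion solvers \citep{lu}. For $u\in\R$ and $\y\in\R^d$, define
\begin{equation}
\label{eq:defs}
\begin{aligned}
L&:=\log\sum_{j}e^{-\frac12\|\y-u\x_0^j\|^2}, &\qquad w^j&:=e^{-\frac12\|\y-u\x_0^j\|^2-L},\\
M&:=\sum_j w^j\x_0^j, & C&:=\sum_j w^j(\x_0^j-M)(\x_0^j-M)^\top .
\end{aligned}
\end{equation}
These are the log-density of the noised data up to a constant, and the posterior weights, mean and covariance. The ODE \eqref{eq:pf} becomes
\begin{equation}
\label{eq:ode}
\ddu\y(u)=M(u,\y(u)),\qquad \y(U)=U\x_0+\bxi,\qquad \bxi=\lambda\z,
\end{equation}
run from $u=U$ down to $u=0$. We write $L_u,w_u^j,M_u,C_u$ for the values of \eqref{eq:defs} at $(u,\y(u))$. In this clock, the decomposition of \citet{hoeppe} is the fundamental theorem of calculus.

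\begin{proposition}[informal]
\label{prop:dec}
The endpoint of \eqref{eq:pf} is $\y(0)$, and
\begin{keybox}
\begin{equation}
\label{eq:dec}
\x_1=\lambda\z+\drift,\qquad \drift=\int_0^U(\x_0-M_u)\,\diff u .
\end{equation}
\end{keybox}
\end{proposition}

Appendix~\ref{app:proofs} contains the formal version and complete proof of each result.

\subsection{A dimension-free bound on the drift}
\label{sec:bound}

\begin{theorem}[informal]
\label{thm:main}
Every data point of every dataset satisfies $\E_\z\|\drift\|^2\le2\log N$, for all $\lambda\in[0,1]$. Under the standard initialisation,
\begin{keybox}
\begin{equation}
\label{eq:share}
\frac{\E\|\drift\|^2}{\E\|\x_1\|^2}\le\frac{2\log N}{d}.
\end{equation}
\end{keybox}
\end{theorem}

\paragraph{Why the bound holds.} Let $J_u$ be the Jacobian of $\y(u)$ with respect to the injected noise $\bxi$. As $u$ decreases, $L_u$ rises at rate $u\tr C_u$, while $\tr J_u$ falls at rate $u\tr(C_uJ_u)$. Since $J_u$ is a contraction, the trace falls by no more than $L_u$ rises. Now take $\lambda=1$ and average over $\z$. The trace falls by $d-\E\langle\z,\x_1\rangle$, by Gaussian integration by parts. The rise of $L_u$ is at most $\log N+\frac12(d-\E\|\x_1\|^2)$. Comparing the two gives $\frac12\E\|\x_1-\z\|^2\le\log N$.

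\paragraph{The bound is close to the measured values.} Table~\ref{tab:values} compares \eqref{eq:share} with the shares reported by \citet{hoeppe}. On each dataset, the measurement is roughly three quarters of the bound.

\begin{table}[ht]
\centering
\caption{\textbf{Proved and measured drift shares.} The last column is taken from \citet[Section~5]{hoeppe}.}
\label{tab:values}
\begin{tabular}{lrrcc}
\toprule
dataset & $N$ & $d$ & $2\log N/d$ & measured\\
\midrule
CIFAR-10 & $50\,000$ & $3072$ & $0.70\%$ & $0.52\%$\\
CelebA & $162\,770$ & $12288$ & $0.20\%$ & $0.14\%$\\
ImageNet-64 & $1\,281\,167$ & $12288$ & $0.23\%$ & $0.18\%$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Recovering the cutoff bound}
\label{sec:cutoff}

Splitting the integral in \eqref{eq:dec} at $u_\tau$ gives the intermediate estimate of \citet{hoeppe}. This is their argument written in the clock $u$. We include it for completeness, since Theorem~\ref{thm:main} does not depend on it.

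\begin{proposition}[informal]
\label{prop:cut}
Under the standard initialisation, the tracking error $\res_\tau:=(\x_\tau-\alpha_\tau\x_0-\sigma_\tau\z)/\sigma_\tau$ satisfies
\begin{keybox}
\begin{equation}
\label{eq:cut}
\|\drift\|_{L^2}\le\|\res_\tau\|_{L^2}+2u_\tau\sqrt V .
\end{equation}
\end{keybox}
\end{proposition}

\section{Separated data attain the bound}
\label{sec:sharp}

The law \eqref{eq:law} is an upper bound, and Theorem~\ref{thm:main} proves it in full. \citet{hoeppe} also read $\frac{\log N}{d}$ as the actual order of the share. That reading needs a hypothesis, since the drift vanishes when all data points coincide. It is correct in the regime they consider, where typical squared distances are comparable to $V$, in the following sense.

\begin{proposition}[informal]
\label{prop:low}
Suppose that each data point has at most $\sqrt N$ data points within squared distance $\delta V$, that $N\ge16$, and that $U^2V\ge\log N$. Under the standard initialisation,
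\begin{keybox}
\begin{equation}
\frac{\delta^2}{288}\,\frac{\log N}{d}\le\frac{\E\|\drift\|^2}{\E\|\x_1\|^2}\le\frac{2\log N}{d}.
\end{equation}
\end{keybox}
For orthonormal data, $\E\|\drift\|^2/\log N$ approaches $2$ as $U\to\infty$ and then $N\to\infty$.
\end{proposition}

The condition on $U$ only asks that the integration start early enough. For the linear schedule with $\epsilon=10^{-3}$, we have $U=999$.

\section{Conclusion}

The drift of a closed-form coupling has energy at most $2\log N$, because the trace of the Jacobian cannot fall faster than the log-density rises. No collapse time, tracking estimate or concentration of distances is involved. A drift share of $s$ therefore requires $N\ge e^{sd/2}$ points, whatever their arrangement and whatever the schedule. Our result concerns the size of the drift. It does not prove the other observation of \citet{hoeppe}, that on natural images the drift hardly depends on the injected noise, and it would be useful to know which datasets have that property.

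\appendix

\section{Proofs}
\label{app:proofs}

The field $M$ is smooth and bounded on $\R\times\R^d$. Hence \eqref{eq:ode} has a unique solution for all $u\in\R$, and each map $\y(U)\mapsto\y(u)$ is a smooth diffeomorphism.

\begin{proposition}[Decomposition, formal version of Proposition~\ref{prop:dec}]
For all $\x_0,\z\in\R^d$, $\lambda\in\R$ and $t\in[\epsilon,1]$, the solution of \eqref{eq:pf} is
\begin{equation}
\label{eq:path}
\x_t=\sigma_t\,\y(u_t)=\alpha_t\x_0+\lambda\sigma_t\z+\sigma_t\int_{u_t}^U(\x_0-M_u)\,\diff u .
\end{equation}
In particular \eqref{eq:dec} holds, and $\drift=\int_\epsilon^1\frac{\gamma_t}{\sigma_t}(m_t(\x_t)-\x_0)\,\diff t$.
\end{proposition}

\begin{proof}
We have $m_t(\sigma_t\y)=M(u_t,\y)$ and $\gamma_t=\sigma_t\dot u_t$. By the chain rule, $\sigma_t\y(u_t)$ is the unique solution of \eqref{eq:pf}. Integrating \eqref{eq:ode} gives \eqref{eq:path}, and substituting $u=u_t$ gives the last formula.
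\end{proof}

\begin{theorem}[Drift bound, formal version of Theorem~\ref{thm:main}]
\label{thm:formal}
Let $\x_0$ be any one of the $N$ data points, let $\lambda\in[0,1]$ and let $\z\sim\Normal(\0,\I)$. Then
\[
\E\|\drift\|^2\le2\log N .
\]
Under the standard initialisation, $\y(u)$ has the law of $u\x_0+\z$ for every $u$. In particular $\x_1\sim\Normal(\0,\I)$, and \eqref{eq:share} holds.
\end{theorem}

\begin{proof}
Regard $\y(u)$ and $\drift=\y(0)-\bxi$ as functions of $\bxi\in\R^d$, and let $J_u:=\partial\y(u)/\partial\bxi$. Thus $J_U=\I$ and $J_0=\I+\nabla\drift$.

\emph{Two derivatives.} From \eqref{eq:defs} we get $\nabla_\y w^j=u\,w^j(\x_0^j-M)$, and hence $\nabla_\y M=uC$. Using \eqref{eq:ode} and $\sum_jw^j(\x_0^j-M)=\0$,
\begin{equation}
\label{eq:two}
\ddu J_u=u\,C_uJ_u,\qquad
\ddu L_u=\sum_jw_u^j\,\big\langle\y(u)-u\x_0^j,\;\x_0^j-M_u\big\rangle=-u\tr C_u .
\end{equation}

\emph{Monotonicity.} For $u\in[0,U]$ and any vector $\mathbf v$, we have $\ddu\|J_u\mathbf v\|^2=2u\langle J_u\mathbf v,C_uJ_u\mathbf v\rangle\ge0$. Since $J_U=\I$, this gives $\|J_u\|_{\mathrm{op}}\le1$. As $C_u$ is positive semidefinite, it follows that $\tr(C_uJ_u)\le\tr C_u$. By \eqref{eq:two}, $L_u+\tr J_u$ is therefore nonincreasing on $[0,U]$.

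\emph{The two ends.} At $u=0$, the $N$ terms in the sum defining $L$ are equal. At $u=U$, the term belonging to $\x_0$ is $e^{-\|\bxi\|^2/2}$. Hence
\[
\log N-\tfrac12\|\bxi+\drift\|^2+d+\dv\drift
\;=\;L_0+\tr J_0\;\ge\;L_U+\tr J_U\;\ge\;-\tfrac12\|\bxi\|^2+d ,
\]
which rearranges to
\begin{equation}
\label{eq:pointwise}
\tfrac12\|\drift\|^2\le\log N+\dv\drift-\langle\bxi,\drift\rangle .
\end{equation}

\emph{Averaging.} The drift is bounded by \eqref{eq:dec}, and so is $\nabla\drift=J_0-\I$. For $\bxi=\lambda\z$, Gaussian integration by parts thus gives $\E\langle\bxi,\drift\rangle=\lambda^2\,\E\dv\drift$. Since $\dv\drift=\tr J_0-d\le0$, the expectation of \eqref{eq:pointwise} is
\[
\tfrac12\E\|\drift\|^2\le\log N+(1-\lambda^2)\,\E\dv\drift\le\log N .
\]

\emph{Marginals.} It remains to check the standard fact that the flow has the stated marginals. Liouville's formula and \eqref{eq:two} give $\ddu\log\det J_u=u\tr C_u$, so $e^{L_u}\det J_u$ is constant in $u$. Under the standard initialisation, $u\x_0+\z$ has density $q_u:=e^{L(u,\cdot)}/(N(2\pi)^{d/2})$, and $\y(U)$ has density $q_U$. By change of variables, $\y(u)$ has density $q_u$. At $u=0$ this gives $\x_1\sim\Normal(\0,\I)$ and $\E\|\x_1\|^2=d$.
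\end{proof}

The proof of the scaling law is now complete. The remaining results are complements, and all of them use the standard initialisation.

\subsection{The cutoff bound}

Since $\y(u)$ has density $q_u$, we have $\E w_u^j=\frac1N$. Taking expectations in $\sum_jw_u^j\|\x_0^j-\bar\x\|^2=\|M_u-\bar\x\|^2+\tr C_u$ gives
\begin{equation}
\label{eq:var}
V=\E\|M_u-\bar\x\|^2+\E\tr C_u .
\end{equation}

\begin{proposition}[Cutoff, formal version of Proposition~\ref{prop:cut}]
For every $\tau\in(\epsilon,1)$ with $u_\tau\ge0$,
\[
\drift=\res_\tau+u_\tau(\x_0-\bar\x)-\int_0^{u_\tau}(M_u-\bar\x)\,\diff u ,
\]
and \eqref{eq:cut} holds.
\end{proposition}

\begin{proof}
By \eqref{eq:path}, $\res_\tau=\int_{u_\tau}^U(\x_0-M_u)\,\diff u$. Subtracting this from \eqref{eq:dec} gives the identity. By the definition of $V$ and by \eqref{eq:var}, each of its last two terms has $L^2$ norm at most $u_\tau\sqrt V$.
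\end{proof}

\subsection{Sharpness results}

Proposition~\ref{prop:low} follows from Theorem~\ref{thm:formal} and the next two statements, taking $K=\sqrt N$ in the first.

\begin{proposition}[Separated data]
Let $V>0$, $\delta>0$ and $1\le K\le N/4$, and put $\ell:=\log(N/K)$. Assume that each set $S_j:=\{k:\|\x_0^k-\x_0^j\|^2<\delta V\}$ has at most $K$ elements, and that $U^2V\ge\ell$. Then $\E\|\drift\|^2\ge\delta^2\ell/144$.
\end{proposition}

\begin{proof}
\emph{Reduction to the posterior variance.} By $\langle a,b\rangle\le\frac12(\|a\|^2+\|b\|^2)$ and \eqref{eq:var},
\[
\E\langle\x_0-\bar\x,\x_0-M_u\rangle=V-\E\langle\x_0-\bar\x,M_u-\bar\x\rangle\ge\tfrac12\E\tr C_u .
\]
Integrating over $u$ and applying Cauchy--Schwarz gives
\begin{equation}
\label{eq:low}
\sqrt V\,\|\drift\|_{L^2}\ge\E\langle\x_0-\bar\x,\drift\rangle\ge\frac12\int_0^U\E\tr C_u\,\diff u .
\end{equation}

\emph{The posterior is spread out for small $u$.} This step is the usual proof of Fano's inequality. Let $\kappa_u:=\sum_kw_u^k\log(Nw_u^k)$ and $g_u:=\Normal(u\bar\x,\I)$. Since $Nw^k$ is the ratio of the density of $\Normal(u\x_0^k,\I)$ to $q_u$,
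\[
\E\kappa_u=\frac1N\sum_k\KL\big(\Normal(u\x_0^k,\I)\,\|\,q_u\big)
=\frac1N\sum_k\KL\big(\Normal(u\x_0^k,\I)\,\|\,g_u\big)-\KL(q_u\,\|\,g_u)\le\frac{u^2V}{2}.
\]
Fix $j$, and let $f_k=N/K$ for $k\in S_j$ and $f_k=1$ otherwise. Jensen's inequality gives
\[
\ell\sum_{k\in S_j}w_u^k-\kappa_u=\sum_kw_u^k\log\frac{f_k}{Nw_u^k}\le\log\Big(\frac1N\sum_kf_k\Big)\le\log2\le\frac\ell2 .
\]
So for every $j$, the weight outside $S_j$ is at least $\frac12-\kappa_u/\ell$. Consequently,
\[
\E\tr C_u=\frac12\,\E\sum_{j,k}w_u^jw_u^k\|\x_0^j-\x_0^k\|^2\ge\frac{\delta V}{4}\Big(1-\frac{u^2V}{\ell}\Big).
\]
Use this in \eqref{eq:low} for $u\le\sqrt{\ell/V}$, and use $\tr C_u\ge0$ for larger $u$. The result is $\|\drift\|_{L^2}\ge\delta\sqrt\ell/12$.
\end{proof}

\begin{proposition}[Orthonormal data]
Let $2\le N\le d$ and let $\x_0^j=\e_j$ be orthonormal. Let $\mu_N$ be the expected maximum of $N$ independent standard Gaussian variables. Then
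\[
\liminf_{U\to\infty}\E\|\drift\|^2\ge\mu_N^2 .
\]
Since $\mu_N/\sqrt{2\log N}\to1$ as $N\to\infty$ \citep{blm}, no constant smaller than $2$ is valid in Theorem~\ref{thm:formal}.
\end{proposition}

\begin{proof}
The weights $w^j$ are now proportional to $e^{u\langle\y,\e_j\rangle}$. For $u\in[0,U]$, the gap $h(u):=\langle\y(u),\e_i-\e_j\rangle$ therefore satisfies
\[
|h'(u)|=|w_u^i-w_u^j|\le|\log w_u^i-\log w_u^j|=u\,|h(u)| .
\]
By Gr\"onwall's inequality, $h$ vanishes either everywhere or nowhere. The flow thus preserves the order of the coordinates $\langle\y,\e_j\rangle$.

Let $p_U$ be the probability that the coordinate of $\y(U)=U\x_0+\z$ along $\x_0$ is not the largest of these. Then $p_U\to0$ as $U\to\infty$. Outside this event, $\langle\x_1,\x_0\rangle=\max_j\langle\x_1,\e_j\rangle$, and on it the two sides differ by at most $2\|\x_1\|$. Since $\x_1\sim\Normal(\0,\I)$, Cauchy--Schwarz gives $|\E\langle\x_1,\x_0\rangle-\mu_N|\le2\sqrt{d\,p_U}$. Finally, $\|\x_0\|=1$ and $\E\langle\z,\x_0\rangle=0$, so
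\[
\|\drift\|_{L^2}\ge\E\langle\drift,\x_0\rangle=\E\langle\x_1,\x_0\rangle\longrightarrow\mu_N . \qedhere
\]
\end{proof}

\end{document}
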